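# The communication cost of divide-and-conquer for single-index models with one-sided errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide-and-conquer estimators of a single index are usually justified by comparison with a root-$n$ estimator on the pooled data. When the errors have a sharp endpoint, faster rates are possible. We determine, up to logarithmic factors, the minimax rate when each of $M$ blocks of $N$ observations sends one message of $B$ bits. The link has known smoothness $s\ge2$, and the errors are nonnegative with $P(\varepsilon\le x)\asymp x^\alpha$ near zero, for a known $\alpha\in[1,2)$. The design density is bounded above and below on a ball and is known or spherically symmetric. For $M$ at most polynomial and $B$ at least polylogarithmic in $N$, the rate is
$$\Big\{MN^{2\beta}+\min\big(1,BN^{-1/(1+\alpha s)}\big)(MN)^{2\beta}\Big\}^{-1/2},\qquad \beta=\frac{2s+1}{2+2\alpha s}.$$
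The lower bound holds even for known exponential or $\chi^2(3)$ errors. When $M$ grows like a power of $N$, the pooled rate therefore requires about $N^{1/(1+\alpha s)}$ bits per block, although the target has fixed dimension. Polynomially less total communication suffices if blocks may read earlier messages.

**Keywords:** Single-index model; Massive data; Extreme quantiles; Communication constraints; Minimax rate.

## 1. Introduction

A single-index model describes a response through one linear combination of the covariates:
$$Y=g(X^\top\gamma)+\varepsilon. \tag{1.1}$$
Here $X\in\mathbb R^p$ with $p\ge2$ fixed, $\|\gamma\|=1$, the link $g$ is unknown, and $\varepsilon$ is independent of $X$. The index is identified up to sign, so we use the loss $d(\hat\gamma,\gamma)=\min_\pm\|\hat\gamma\pm\gamma\|$.

The index can be estimated at rate $n^{-1/2}$ by least squares (Härdle et al., 1993). Much later work uses the error distribution to improve on least squares. Examples are methods based on the composite quantile regression (CQR) of Zou and Yuan (2008) and the residual likelihood of Xu et al. (2026).

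For massive data, Jiang and Yu (2020) divide the sample into a fixed number of blocks and combine one CQR estimate and one matrix from each. Their aim is to exploit non-Gaussian errors while losing nothing by the division. Volgushev et al. (2019) and Chen et al. (2019) pursue the same aim in quantile regression.

Two of the three error laws in the first simulation of Jiang and Yu, the uniform and $\chi^2(3)$, have infinite Fisher information. Extreme quantiles then give faster rates than $n^{-1/2}$. This is well understood for location and linear models (Smith, 1994; Compton and Valiant, 2025; Compton and Schramm, 2026; Wang and Gao, 2026). It is also understood for boundary curves and their linear functionals (Korostelev and Tsybakov, 1993; Jirak et al., 2014; Reiß and Selk, 2017). We ask whether any method of combining blocks can retain this gain in model (1.1).

Existing communication bounds concern parametric models (Duchi et al., 2014; Barnes et al., 2020) or the estimation of functions (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020; Cai and Wei, 2022). They do not answer the question, since our target has fixed dimension and its score has infinite variance. Non-regularity alone is no obstacle: in a location model, the block minima determine the pooled minimum. The obstacle found here comes from the unknown link.

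Let $n=MN$, and put
$$K_N=N^{1/(1+\alpha s)},\qquad \beta=\frac{2s+1}{2+2\alpha s},\qquad R=\Big\{MN^{2\beta}+\min(1,B/K_N)\,n^{2\beta}\Big\}^{-1/2}. \tag{1.2}$$
We work under Conditions C1–C3 of the Appendix. They require a known or spherically symmetric design on a ball, a non-degenerate link of smoothness $s\ge2$, and nonnegative errors with endpoint exponent $\alpha\in[1,2)$. The endpoint is absorbed into $g$, and no moments are assumed. We also suppose that $M\le N^D$ for a fixed $D$. Up to logarithmic factors, our contributions are as follows.

(1) No protocol with one simultaneous message per block, of average length $B$, has error of smaller order than $R$. This holds for every known error density in a smooth family with one endpoint (Condition C4). For uniform errors we prove a weaker bound that gives the same threshold for the pooled rate $n^{-\beta}$.

(2) The rate $R$ is attained when $B\ge(\log N)^8$, using the constants of the model class but not the error law. Averaging attains its first term. Sending selected extreme observations attains its second.

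(3) If blocks may read earlier messages, $M+K_n$ bits in total give the pooled rate. Simultaneous messages need $MK_N$ bits when $M$ grows like a power of $N$.

Section 2 constructs an estimator that needs only extreme observations. Section 3 contains the results for massive datasets, Section 4 gives examples, and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. Extreme quantile method for single-index models

Constants $c,C$ depend only on the fixed quantities in the conditions and on $D$. We write $a\preceq b$ if $a\le C(\log n)^Cb$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly over the model. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. A known design can be made uniform by random thinning, so we describe the methods for spherically symmetric designs.

### 2.1. The estimator

For a sample of size $n$, set
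$$h=h_n=\{(\log n)^2/n\}^{1/(1+\alpha s)},\qquad \rho=\rho_n=h_n^s .$$
Let $\Sigma(s,L)$ be the Hölder ball defined in the Appendix, let $\ell_0=1/(8L^2)$, and let $\kappa\le1/(8\sqrt p)$ be a small constant. For a unit vector $v$, a vector $z\perp v$ with $\|z\|\le1/4$, and a closed interval $J\subset[-1/2,1/2]$ of length $h$, define the cylinder
$$\mathcal C(v,z,J)=\{x:\ x^\top v\in J,\ \|x-(x^\top v)v-z\|\le\kappa\}.$$
Split the sample into two halves. Only some observations need be available. If a step cannot be carried out, the output is arbitrary.

**Step 2.1 (Envelope fit).** Given a set $\Gamma$ of unit vectors and an interval $I\subset[-1/2,1/2]$, use the available part of the first half to choose $v\in\Gamma$ and $G\in\Sigma(s,L)$ such that:

- every residual $Y_i-G(X_i^\top v)$ is at least $-\rho$;
- every $\mathcal C(v,z,J)$ with $J\subset I$ contains an observation with residual at most $2\rho$.

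The *global fit* takes $\Gamma$ to be the sphere and $I=[-1/2,1/2]$.

**Step 2.2 (Window).** From a global fit, set $v_0=v$, and let $u_0$ maximize $|G'|$ over $\mathcal U=\ell_0\mathbb Z\cap[-1/4,1/4]$. A *local fit* is Step 2.1 with
$$\Gamma=\{v:\|v\|=1,\ \|v-v_0\|\le\omega\},\qquad I=[u_0-\ell,u_0+\ell]. \tag{2.1}$$

**Step 2.3 (Balancing the minima).** Given a local fit $(v,G)$, take non-overlapping intervals $J_1,\dots,J_H\subset I$ of length $h$, where $H=\lfloor2\ell/h\rfloor$. Let $e_1,\dots,e_{p-1}$ be an orthonormal basis of $v^\perp$. For $t\perp v$, use the available part of the second half to compute
$$r_i(t)=Y_i-G(X_i^\top v)-G'(X_i^\top v)X_i^\top t,$$
$$\Psi_k(t)=\frac1H\sum_{j=1}^H\Big\{\min_{X_i\in\mathcal C(v,e_k/4,J_j)}r_i(t)-\min_{X_i\in\mathcal C(v,-e_k/4,J_j)}r_i(t)\Big\}.$$
Let $\hat t$ minimize $\max_k|\Psi_k(t)|$ over $\|t\|\le1$, and put $\hat\gamma=(v+\hat t)/\|v+\hat t\|$.

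### 2.2. Asymptotic properties

**Theorem 2.1.** Suppose that C1–C3 hold with a spherically symmetric design. Outside an event of negligible probability, the following statements hold, after replacing $(\gamma,g)$ by $(-\gamma,g(-\cdot))$ if necessary.

(a) If all observations are available, the global fit exists and
$$\|v-\gamma\|+\sup_I|G-g|+h\sup_I|G'-g'|\le C\rho. \tag{2.2}$$
Moreover, $|g'|\ge1/(2L)$ on $[u_0-\ell_0,u_0+\ell_0]$.

(b) Consider any window (2.1) with $u_0\in\mathcal U$, $\omega\to0$ and $h\log n\le\ell\le\ell_0$. Let the window and the available part of the first half be determined by the first half. Suppose that $\gamma\in\Gamma$, that $|g'|\ge1/(2L)$ on $I$, and that all observations with
$$\varepsilon_i\le\rho\log n,\qquad \operatorname{dist}(X_i^\top\gamma,I)\le2\omega \tag{2.3}$$
are available. They may be rounded towards zero with error at most $e^{-(\log n)^2}$. Then the local fit exists and satisfies (2.2), and
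$$d(\hat\gamma,\gamma)\le C\rho(h/\ell)^{1/2}\log n\preceq n^{-\beta}\ell^{-1/2}.$$

**Remark 2.1.** With complete data, the choices $\omega=h$ and $\ell=\ell_0$ give the pooled rate $n^{-\beta}$. For $\alpha=1$, this exponent is the one for linear functionals of a boundary (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). Envelope fits and averages of local minima come from that literature. Here the bias of the minima cancels between opposite cylinders, so the error law is not needed.

## 3. Extreme quantile method for massive datasets

The data now form $M$ independent blocks of $N$ observations from (1.1). In a *one-shot protocol*, block $m$ sends at most $B_m$ bits, computed from its own data and arbitrary shared randomness. The centre estimates $\gamma$ from the messages and that randomness. Write $B=M^{-1}\sum_mB_m$.

### 3.1. Two divide-and-conquer methods

**Averaging.** Each block applies an independent Haar orthogonal transformation to its covariates, computes the estimator of Remark 2.1, and transforms it back. It sends the result to precision $1/n$. The centre aligns all signs with the first estimate, averages, and normalizes.

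**Screening.** Put $\ell=\min\{\ell_0,Bh_N/(\log N)^7\}$.

**Step 3.1.** Block $m$ computes a global fit $(v_m,G_m)$ from its first half. Block 1 also sends its $(v_0,u_0)$.

**Step 3.2.** Block $m$ sends every observation satisfying
$$\operatorname{dist}(X_i^\top v_m,\mathcal U)\le2\ell,\qquad |Y_i-G_m(X_i^\top v_m)|\le2\rho_N\log N,$$
with a label indicating its half. Numbers are rounded as in Theorem 2.1. A message that would exceed $B$ bits is omitted.

**Step 3.3.** The centre computes the local fit and Step 2.3, using sample size $n$ and $\omega=h_N$.

### 3.2. The minimax rate

**Theorem 3.1.** Suppose that C1–C3 hold, $M\le N^D$ and $B\ge(\log N)^8$. Then, w.o.p.,
$$d(\hat\gamma^{\rm average},\gamma)\preceq M^{-1/2}N^{-\beta},\qquad d(\hat\gamma^{\rm screen},\gamma)\preceq n^{-\beta}\min(1,B/K_N)^{-1/2}.$$
Thus one of the two protocols has error $\preceq R$, with at most $B$ bits per block.

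**Theorem 3.2.** Fix a design satisfying C1 and an error density satisfying C4, both known to the protocol. Let $M\le N^D$ and $B\ge1$. For all large $N$, every one-shot protocol satisfies
$$\sup_{\gamma,\ g\text{ satisfying C2}}P\{d(\hat\gamma,\gamma)\ge R(\log n)^{-C}\}\ge\frac13 .$$
For uniform errors, with $\alpha=1$, the same statement holds with $R$ replaced by $(Rn^{-\beta})^{1/2}$.

Since $MN^{2\beta}=n^{2\beta}M^{1-2\beta}$ and $\beta>1/2$, the two theorems give the following.

**Corollary 3.1.** Assume C1, C2 and $M\le N^D$.

(a) Let the errors satisfy C4 or be uniform, and let $M\ge N^\eta$ for a fixed $\eta>0$. If a one-shot protocol has error $\preceq n^{-\beta}$ with probability at least $3/4$, uniformly in $(\gamma,g)$, then $K_N\preceq B$. Conversely, $B=\lceil K_N\rceil$ suffices.

(b) Under C4, averaging is minimax up to logarithmic factors throughout the range
$$(\log N)^8\le B\le K_NM^{1-2\beta}.$$

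**Remark 3.1.** A block can locate the link to within about $\rho_N$. This leaves about $K_N$ observations that might be very close to it. The pooled estimator relies on the few that lie within about $\rho_n$, and the block cannot tell which these are. The difficulty resembles the indexing problem of one-way communication (Kremer et al., 1999). Lemma 3 below makes it quantitative for arbitrary messages.

### 3.3. Reading earlier messages

**Theorem 3.3.** Suppose that C1–C3 hold and $M\le N^D$. Let the blocks speak once each, in order, and read all earlier messages. There is a protocol that, w.o.p., uses at most $M+K_n(\log n)^C$ bits in total and has error $\preceq n^{-\beta}$.

**Remark 3.2.** We have $K_n=K_NM^{1/(1+\alpha s)}$. In the setting of Corollary 3.1(a), reading earlier messages therefore saves a power of $N$ in total communication. Liu (2021) found a benefit of interaction in a different problem, where the parties observe different variables.

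## 4. Examples

Table 1 evaluates the results for $s=2$. All three error laws satisfy C4.

**Table 1.** Rates and budgets per block, up to logarithmic factors, when $M$ grows like a power of $N$.

| Error | Pooled rate | Averaging rate | Averaging is optimal up to | Budget for pooled rate |
|---|---|---|---|---|
| $\chi^2(3)$ | $n^{-5/8}$ | $n^{-5/8}M^{1/8}$ | $(N/M)^{1/4}$ | $N^{1/4}$ |
| Exponential, half-Cauchy | $n^{-5/6}$ | $n^{-5/6}M^{1/3}$ | $(N/M^2)^{1/3}$ | $N^{1/3}$ |

For $\chi^2(3)$ errors and polylogarithmic $B\ge(\log N)^8$, the minimax rate is $n^{-5/8}\min(M,N)^{1/8}$. The loss is greatest for the split $M=N=\sqrt n$. The lower bound covers every rule that combines block estimates and covariance matrices recorded with polylogarithmically many bits, including combinations of normal confidence densities.

## 5. Conclusion

With one-sided errors, dividing the data can change the best attainable rate for a single index. Under the stated conditions, (1.2) gives that rate up to logarithmic factors. To retain the pooled rate with polynomially many blocks, each block must send about one bit for every bandwidth-sized piece of its link estimate.

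For uniform errors we have identified the threshold for the pooled rate, but our bounds do not match below it. We have not treated unknown asymmetric designs, the range $\alpha<1$, adaptation to $(s,\alpha)$, or fast computation of the envelope fit.

## Appendix

Fix $p\ge2$, $s\ge2$, $\alpha\in[1,2)$ and $L\ge2$, and put $s_0=\lceil s\rceil-1$. The class $\Sigma(s,L)$ consists of functions on $[-1,1]$ whose derivatives of orders $0,\dots,s_0$ are bounded by $L$, the last being Hölder of order $s-s_0$ with constant $L$. In particular, their first derivatives are $L$-Lipschitz.

**C1.** $X$ has a density $q$ supported on the unit ball, with $1/L\le q\le L$ there. Either $q$ is known or it is spherically symmetric.

**C2.** $g\in\Sigma(s,L)$ and $\max_{|u|\le1/8}|g'(u)|\ge1/L$.

**C3.** $\varepsilon\ge0$ and $x^\alpha/L\le P(\varepsilon\le x)\le Lx^\alpha$ for $0\le x\le1$.

**C4.** $\varepsilon$ has density $f(x)=x^{\alpha-1}e^{-V(x)}$ on $(0,\infty)$, where $V'$ and $V''$ are bounded.

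**Remark.** C4 implies C3 for large enough $L$, and uniform errors satisfy C3 with $\alpha=1$.

It suffices to prove the theorems for spherically symmetric designs. If $q$ is known, retaining each observation with probability $1/\{Lq(X_i)\}$ gives, w.o.p., at least $cN$ observations with uniform design in every block. Conversely, retaining observations with probability $q(X_i)/L$ turns $CN$ observations with uniform design into at least $N$ with design $q$, w.o.p. Multiplying $N$ by a constant changes the rates only by constants.

**Lemma 1.** Let $\|v\|=1$, $v^\top\gamma\ge0$, $G\in\Sigma(s,L)$ and $\Delta(x)=G(x^\top v)-g(x^\top\gamma)$. Let $I\subset[-1/2,1/2]$ have length at least $(2s_0+1)h$. Suppose that

(i) every $\mathcal C(v,z,J)$ with $J\subset I$ contains a point where $|\Delta|\le3\rho$;

(ii) $|g'((uv+z)^\top\gamma)|\ge1/(3L)$ for some $u\in I$ and $z\perp v$ with $\|z\|\le1/8$.

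If the constant $\kappa$ is small enough, then (2.2) holds.

**Proof.** Put $\theta=\gamma-(v^\top\gamma)v$. For $z\perp v$ with $\|z\|\le1/4$, let $\Delta_z(u)=\Delta(uv+z)$. By (i), every subinterval of $I$ of length $h$ contains a point where $|\Delta_z|\le3\rho+L\kappa\|\theta\|$.

Each $u\in I$ is within $(2s_0+1)h$ of $s_0+1$ such points that are at least $h$ apart. At those points, the Taylor polynomial of $\Delta_z$ at $u$ of degree $s_0$ has error $O(h^s)$. Lagrange interpolation gives
$$|\Delta_z(u)|+h|\Delta_z'(u)|\le C_1(\rho+\kappa\|\theta\|), \tag{A.1}$$
with $C_1$ independent of $\kappa$.

If $\theta\ne0$, move the point in (ii) a distance $\ell_0$ in direction $\theta$. The value of $G$ is unchanged, and the true index changes by $\ell_0\|\theta\|$. Along the way, $|g'|\ge1/(5L)$. Hence
$$\ell_0\|\theta\|/(5L)\le2C_1(\rho+\kappa\|\theta\|).$$
For small $\kappa$, this gives $\|\theta\|\le C\rho$ and $v^\top\gamma=1-O(\rho^2)$. Now apply (A.1) with $z=0$. ∎

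**Proof of Theorem 2.1.** Shrink the cylinders by half and discretize their parameters. This gives $n^{O(1)}$ fixed sets of volume at least $ch$, such that every cylinder contains the $n^{-2}$-neighbourhood of one of them. Since $nh\rho^\alpha=(\log n)^2$, w.o.p. every cylinder contains an observation with $\varepsilon_i\le\rho$ from each half, before and after rounding. Work on this event.

The true pair $(\gamma,g)$ is feasible in Step 2.1. Let $(v,G)$ be any feasible pair. In case (b), $\|v-\gamma\|\le2\omega$, so (2.3) makes the observations just described available in every relevant cylinder. At such an observation, $\Delta\le3\rho$. At an observation with residual at most $2\rho$, we have $\Delta\ge-3\rho$. Continuity gives (i) of Lemma 1.

In case (a), hypothesis (ii) holds at $u_*\gamma$, where $u_*$ attains the maximum in C2. In case (b), it holds at $u_0v$. This proves (2.2) in both cases.

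Some point of $\mathcal U$ has $|g'|\ge15/(16L)$. In case (a), (2.2) therefore gives $|g'(u_0)|\ge3/(4L)$, and the last assertion of (a) follows from the Lipschitz property.

It remains to analyse Step 2.3. Condition on the first half. W.o.p., rounding moves no observation of the second half across the boundary of a cylinder used in that step. With $\theta$ as in Lemma 1, Taylor expansion and (2.2) give
$$r_i(\theta)=r_i^0+O(\rho^2/h),\qquad r_i^0=\varepsilon_i+(g-G)(X_i^\top v).$$

Let $D_{jk}$ be the $j$th difference of minima in $\Psi_k$, computed with $r_i^0$ and the entire unrounded second half. Set it to zero if either cylinder is empty. W.o.p., each minimum is $O(\rho)$ and is attained at an observation with $\varepsilon_i\le C\rho$, which is available.

Reflecting the component of $X_i$ orthogonal to $v$, for all observations with $X_i^\top v\in J_j$, preserves the joint law of the covariates and errors. It reverses the sign of $D_{jk}$ and leaves $D_{j'k}$ unchanged for $j'\ne j$. Hoeffding's inequality, conditional on the absolute values, gives w.o.p.
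$$\max_k|\Psi_k(\theta)|\le C\rho H^{-1/2}\log n+C\rho^2/h\le C\rho(h/\ell)^{1/2}\log n. \tag{A.2}$$
The last step uses $s\ge2$.

For any $t\perp v$, choose $k$ maximizing $a=|e_k^\top(\theta-t)|$, so that $a\ge\|\theta-t\|/\sqrt p$. On $I$, $G'$ has constant sign and $|G'|\ge1/(3L)$. Thus $r_i(t)-r_i(\theta)$ has one sign on all cylinders centred at $e_k/4$ and the opposite sign on those centred at $-e_k/4$. Its magnitude is at least $a/(24L)$. Therefore
$$|\Psi_k(t)-\Psi_k(\theta)|\ge c\|t-\theta\|.$$
The definition of $\hat t$, (A.2), and $\|v+\theta-\gamma\|=O(\rho^2)$ complete the proof. ∎

**Proof of Theorem 3.1.** *Averaging.* The map $O=2\gamma\gamma^\top-I_p$, applied to the covariates, preserves the law of a block. Because of the Haar transformation, the block estimate $\hat\gamma_m$ has the same law as $O\hat\gamma_m$.

Align each estimate with $\gamma$. Their components orthogonal to $\gamma$ are then independent and symmetric. By Theorem 2.1, w.o.p. all have norm $\preceq N^{-\beta}$. Hoeffding's inequality bounds their average by $\preceq M^{-1/2}N^{-\beta}$, w.o.p. The components along $\gamma$ exceed $1/2$, and the centre's alignment agrees with ours up to a common sign. Rounding contributes $O(1/n)$, which is smaller.

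*Screening.* W.o.p., (2.2) holds in every block with sample size $N$. Every transmitted observation then has
$$\operatorname{dist}(X_i^\top\gamma,\mathcal U)\le3\ell,\qquad \varepsilon_i\le3\rho_N\log N.$$
Here we used $\mathcal U=-\mathcal U$. By C3 and a binomial tail bound, w.o.p. each block has at most $C(\ell/h_N)(\log N)^4$ such observations. Each costs $O((\log N)^2)$ bits, so no message is omitted.

We also have $\ell\ge h_N\log N\ge h_n\log n$ and $\rho_n\log n\le\rho_N\log N$. Consequently every observation satisfying (2.3) is sent. The window and the selection from the first halves depend only on the first halves. Theorem 2.1(b) gives the result. ∎

We now prepare the lower bound. Until further notice, assume C4 with $1<\alpha<2$. All constants remain bounded as $\alpha\downarrow1$, provided that $V(0)$, $V'$ and $V''$ do. Fix the shared randomness, and let $T=(T_1,\dots,T_M)$ denote the messages.

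*The prior.* Put
$$A=(\log n)^2,\qquad \sigma_0=K_N^{-1},\qquad \sigma_1=(8K_n)^{-1},\qquad a_\nu=\sigma_\nu^s/A^2\quad(\nu=0,1).$$
Then $N\sigma_0a_0^\alpha\le1$, $n\sigma_1a_1^\alpha\le1$ and, for large $n$, $a_1\ge1/n$.

Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is positive exactly on $(-3/4,3/4)$. Let
$$g(u)=u+\sum_{\nu=0}^1\sum_ja_\nu\lambda_{\nu j}\,\phi(u/\sigma_\nu-j),$$
summing over bumps that meet $[-1,1]$. The coefficients are independent with standard logistic density $\pi$, so $|(\log\pi)'|\le1$. W.o.p. they all lie in $[-A,A]$. The perturbation then has Hölder norm $O(1/A)$, and $g$ satisfies C2.

Let $\gamma_\vartheta=(\cos\vartheta,\sin\vartheta,0,\dots,0)^\top$, and let $P_\vartheta$ be the joint law of the coefficients and the data. Fix $\vartheta$ and write
$$U_i=X_i^\top\gamma_\vartheta,\qquad Z_i=X_i^\top\partial_\vartheta\gamma_\vartheta,\qquad \psi(x)=f'(x)/f(x)=(\alpha-1)/x-V'(x).$$
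The density of $U_i$ is bounded. Let $j_\nu(i)$ be the integer nearest to $U_i/\sigma_\nu$. Let $\mathcal O_{0i}$ be the block containing $i$, and let $\mathcal O_{1i}$ be the entire sample. Define $\mathcal F_{\nu i}$ to be generated by all the $U_l$, the $Y_l$ with $l\in\mathcal O_{\nu i}$, and all coefficients except $\lambda_{\nu j_\nu(i)}$.

**Lemma 2.** For $\nu=0,1$, we have $E\{(\alpha-1)/\varepsilon_i\mid\mathcal F_{\nu i}\}\le Cn$. There are events $E_{\nu i}\in\mathcal F_{\nu i}$ such that $P(E_{\nu i}^c,\ \varepsilon_i\le3Aa_\nu)$ is negligible and, on $E_{\nu i}$,
$$E\{\Phi(\varepsilon_i)\mid\mathcal F_{\nu i}\}\le C(A^2/a_\nu)^\alpha\int_0^{a_\nu}\Phi(x)x^{\alpha-1}dx \tag{A.3}$$
for every nonincreasing $\Phi\ge0$.

**Proof.** Write $a=a_\nu$, $\lambda=\lambda_{\nu j_\nu(i)}$ and $b_l=\phi(U_l/\sigma_\nu-j_\nu(i))$. Since $b_i=1$, the conditional density of $\varepsilon_i$ is proportional to $x^{\alpha-1}\Lambda(x)$, where
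$$\Lambda(x)=e^{-V(x)}\,\pi\Big(\lambda-\frac{x-\varepsilon_i}{a}\Big)\prod_{l\in\mathcal O_{\nu i}\setminus\{i\}}f\{\varepsilon_l+b_l(x-\varepsilon_i)\}. \tag{A.4}$$
This function is $\mathcal F_{\nu i}$-measurable. It vanishes on a possibly empty initial interval and is positive thereafter. Where it is positive, $(\log\Lambda)'\ge-Cn$. The conditional law therefore stochastically dominates a gamma law of shape $\alpha$ and rate $Cn$. This proves the first assertion.

Let $E_{\nu i}$ be the event that $\Lambda(x)e^{A^2x/a}$ is nondecreasing on $(0,a]$. On this event, the conditional law stochastically dominates the density proportional to $x^{\alpha-1}e^{-A^2x/a}$ on $(0,a]$. This gives (A.3).

Suppose that $\varepsilon_i\le3Aa$, $x\le a$ and $\Lambda(x)>0$. Then
$$(\log\Lambda)'(x)\ge-\frac Ca+\sum_{l\ne i}b_l\xi_l-CAa\sum_{l\ne i}b_l,\qquad \xi_l=\frac{\alpha-1}{\varepsilon_l+a}-V'(\varepsilon_l).$$
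Using $E\psi(\varepsilon)=0$, direct integration gives
$$|E\xi_l|\le Ca^{\alpha-1},\qquad E\xi_l^2\le Ca^{\alpha-2},\qquad |\xi_l|\le C/a.$$

Given $U_i$, the terms $b_l\xi_l$ are independent, and the expected number of nonzero $b_l$ is at most $Ca^{-\alpha}$. Their sum thus has mean at least $-C/a$ and variance at most $C/a^2$. Bernstein's inequality gives, w.o.p., $\sum b_l\xi_l\ge-CA/a$ and $\sum b_l\le Ca^{-\alpha}$. Hence $(\log\Lambda)'\ge-CA/a\ge-A^2/a$ for all the stated $x$. ∎

*A seminorm.* Let $\mathcal H$ be generated by the coefficients and all pairs $(U_i,Y_i)$. For integrable $\mathcal H$-measurable weights $w=(w_i)$, define
$$\|w\|_T=E\Big|E\Big(\sum_iZ_iw_i\Bigm|T\Big)\Big| .$$
Since $f'\in L^1$, translation of $f$ is continuously differentiable in $L^1$. The derivative of the probability of a data event is therefore the expectation of its indicator times $-\sum_iZ_ig'(U_i)\psi(\varepsilon_i)$. For the laws of the messages, this yields
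$$\operatorname{TV}(P_0^T,P_\delta^T)\le\delta\sup_\vartheta\big\|(g'(U_i)\psi(\varepsilon_i))_i\big\|_T. \tag{A.5}$$

Given $\mathcal H$, the $X_i$ are independent, and the law of $X_i$ depends only on $U_i$. By spherical symmetry, $Z_i$ is conditionally centred, and $|Z_i|\le1$. Put $\zeta_i=E(Z_i\mid T,\mathcal H)$, and use a subscript $(m)$ for restriction to block $m$. The vector $\zeta_{(m)}$ is a function of $(T_m,U_{(m)},Y_{(m)})$. Given $\mathcal H$, these vectors are independent and centred, with covariance at most the identity. Consequently,
$$\|w\|_T\le\sum_iE|w_i|,\qquad \|w\|_T^2\le\sum_mE\langle\zeta_{(m)},w_{(m)}\rangle^2\le\sum_iEw_i^2. \tag{A.6}$$

We need two further facts. First, $E(Z_i1\{T=\tau\}\mid\mathcal H)$ depends only on $(U,Y)$, so it is $\mathcal F_{1i}$-measurable. Hence
$$\text{any summand of }w_i\text{ may be replaced by its conditional mean given }\mathcal F_{1i} \tag{A.7}$$
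without changing $\|w\|_T$.

Second,
$$E\|\zeta_{(m)}\|^2\le2(B_m+1). \tag{A.8}$$
This is the sub-Gaussian quantization bound used by Barnes et al. (2020). To prove it, condition on $\mathcal H$. Let a value of $T_m$ have probability $p_*$, and let $\mu$ be the mean of $Z_{(m)}$ given that value. Jensen's inequality and Hoeffding's lemma give $e^{\|\mu\|^2}\le e^{\|\mu\|^2/2}/p_*$. Averaging $\|\mu\|^2\le2\log(1/p_*)$ over the at most $2^{B_m+1}$ messages proves (A.8).

Let $Q_j=((j-1)\sigma_0,(j+1)\sigma_0)$. Call $w$ *local* if each $w_i$ depends only on the pairs $(U_l,Y_l)$ with $U_l\in Q_{j_0(i)}$ and on coefficients whose bumps meet $Q_{j_0(i)}$.

**Lemma 3.** Let $w$ be local. Suppose that, for each block and each $j$, at most $A$ of the weights with $j_0(i)=j$ are nonzero. If $E(|w_i|^k\mid\mathcal F_{0i})\le\mu_k$ for $k=1,2$ and constants $\mu_1,\mu_2$, then
$$\|w\|_T^2\le C\mu_1\sum_iE|w_i|+CA\,MB\,\mu_2 .$$

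**Proof.** By the triangle inequality, we may assume that $w_i=0$ unless $j_0(i)$ has a given parity. The intervals $Q_j$ of that parity are disjoint.

Fix a block $m$. For each such $j$, form a group consisting of:

- the coefficient $\lambda_{0j}$;
- the coefficients $\lambda_{1k}$ whose bumps lie inside $Q_j$;
- the responses from other blocks with $U_l\in Q_j$.

Let $\mathcal G$ be generated by all the $U_l$, by $Y_{(m)}$, and by the coefficients belonging to no group. Each likelihood factor $f\{Y_l-g(U_l)\}$ involves at most one group. The groups are therefore independent given $\mathcal G$, and by locality $w_i$ involves only group $j_0(i)$.

The law of $\zeta_{(m)}$ given $\mathcal H$ is $\mathcal G$-measurable. Thus $\zeta_{(m)}$ is independent of the groups given $\mathcal G$. Put $\bar w=E(w_{(m)}\mid\mathcal G)$. Adding the variances of the groups and applying Cauchy–Schwarz within each gives
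$$E\{\langle\zeta_{(m)},w_{(m)}\rangle^2\mid\mathcal G,\zeta_{(m)}\}\le\langle\zeta_{(m)},\bar w\rangle^2+A\sum_{i\in\text{block }m}\zeta_i^2E(w_i^2\mid\mathcal G).$$

For the relevant $i$, we have $\mathcal G\subset\mathcal F_{0i}$. The first term has expectation at most $E\|\bar w\|^2\le\mu_1\sum_{i\in\text{block }m}E|w_i|$. By (A.8), the second has expectation at most $2A(B_m+1)\mu_2$. Sum over $m$ and use (A.6). ∎

**Proof of Theorem 3.2.** *The case $1<\alpha<2$.* We show that the seminorm in (A.5) is $\preceq1/R$.

Let $d_i=g'(U_i)$ if every coefficient whose bump covers $U_i$ lies in $[-A,A]$, and let $d_i=0$ otherwise. Then $|d_i|\le2$. Since $E|\psi(\varepsilon_i)|\le C$ and $\varepsilon_i$ is independent of $(U_i,g)$, replacing $g'(U_i)$ by $d_i$ has negligible cost.

Write $\psi=\psi_0+\chi_0+\chi_1$, where
$$\chi_0(x)=\frac{\alpha-1}{x}1\{a_1<x\le a_0\},\qquad \chi_1(x)=\frac{\alpha-1}{x}1\{x\le a_1\}.$$
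By (A.6),
$$\|(d_i\psi_0(\varepsilon_i))_i\|_T^2\le Cna_0^{\alpha-2}. \tag{A.9}$$
By (A.7), the remaining weights may be replaced by
$$w_i=d_i\chi_0(\varepsilon_i)+E\{d_i\chi_1(\varepsilon_i)\mid\mathcal F_{1i}\}.$$
Lemma 2 gives $|w_i|\le Cn$. We claim that, w.o.p.,
$$|w_i|\le\Phi(\varepsilon_i),\qquad \Phi(x)=A^6\min(1/a_1,1/x)\,1\{x\le3Aa_0\}. \tag{A.10}$$

Suppose first that $\varepsilon_i>3Aa_1$ and $|\lambda_{1j_1(i)}|\le A$. Every other value of this coefficient in $[-A,A]$ also leaves an error greater than $a_1$. The conditional expectation in $w_i$ is then zero. If instead $\varepsilon_i\le3Aa_1$, (A.3) bounds that conditional expectation by $CA^4/a_1$ outside a negligible event. This proves (A.10).

Define $w_i^*=w_i$ if the following three conditions hold, and $w_i^*=0$ otherwise:

1. the inequality (A.10) holds;
2. $E_{0i}$ occurs;
3. the block of $i$ has at most $A$ observations with $j_0(l)=j_0(i)$ and $\varepsilon_l\le3Aa_0$.

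The count in the third condition is, apart from $i$, binomial with bounded mean. Together with Lemma 2, this shows that $P(w_i\ne w_i^*)$ is negligible. Hence so is $\|w-w^*\|_T$.

The weights $w^*$ are local. Indeed, factors with $b_l=0$ cancel on normalizing (A.4), and both bumps indexed by $j_0(i)$ and $j_1(i)$ lie inside $Q_{j_0(i)}$. Integrating (A.10), directly and by (A.3), gives
$$E|w_i^*|\preceq a_0^{\alpha-1},\qquad E(w_i^*)^2\preceq a_1^{\alpha-2},$$
$$E(|w_i^*|\mid\mathcal F_{0i})\preceq a_0^{-1},\qquad E\{(w_i^*)^2\mid\mathcal F_{0i}\}\preceq a_0^{-\alpha}a_1^{\alpha-2}.$$
Lemma 3, (A.6) and (A.9) now bound the square of the seminorm in (A.5), up to logarithmic factors, by
$$na_0^{\alpha-2}+\min(n,MBa_0^{-\alpha})\,a_1^{\alpha-2}\preceq R^{-2}.$$
Here we used $Na_0^{\alpha-2}\preceq N^{2\beta}$, $na_1^{\alpha-2}\preceq n^{2\beta}$ and $a_0^{-\alpha}\preceq N/K_N$.

Take $\delta=R(\log n)^{-C}$ with $C$ large. By (A.5), the total variation distance tends to zero, uniformly in the protocol and its shared randomness. Since $d(\gamma_0,\gamma_\delta)\ge\delta/2$, every estimator has error at least $\delta/4$ with probability at least $1/2-o(1)$ under one of the two mixtures. The prior satisfies C2 with probability tending to one, which proves the assertion.

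*The case $\alpha=1$ under C4.* Let $f_\eta(x)$ be proportional to $\{x/(1+x)\}^\eta f(x)$. It satisfies C4 with exponent $1+\eta$ and uniformly bounded constants. Choose $0<\eta\le1/\log n$ so small that $\operatorname{TV}(f,f_\eta)\le n^{-2}$. The law of the sample changes by at most $1/n$ in total variation, and $R$ changes by a bounded factor. The preceding case applies.

*Uniform errors.* Take the support to be $[0,1]$, since its width affects only constants. Use the prior for $\alpha=1$. At a cost $o(1)$ in total variation, replace the error density by one proportional to $\{x(1-x)\}^\eta$, with $\eta=n^{-3}$. Then $\psi(x)=\eta/x-\eta/(1-x)$. Equations (A.5)–(A.8), Lemma 3 and the replacement of $g'(U_i)$ by $d_i$ remain valid. We treat $\eta/x$; the other term follows by exchanging the endpoints.

Let $\tau_{\nu i}$ be the minimum of $1-\varepsilon_l$ over $l\in\mathcal O_{\nu i}\setminus\{i\}$ with $b_l>0$, an empty minimum being infinite. Let $x_\nu$ be the right endpoint of the conditional law of $\varepsilon_i$ given $\mathcal F_{\nu i}$. Then $x_\nu\ge\min(1,\varepsilon_i+\tau_{\nu i})$. Put $c_\nu=\min(a_\nu,x_\nu)/2$.

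In the analogue of (A.4), each decreasing likelihood factor has logarithmic derivative at least $-2\eta/x_\nu$ on $(0,c_\nu]$. Thus $\Lambda(x)e^{x/c_\nu}$ is nondecreasing there. As in Lemma 2, every nonincreasing $\Phi\ge0$ satisfies
$$E\{\Phi(\varepsilon_i)\mid\mathcal F_{\nu i}\}\le Cc_\nu^{-1-\eta}\int_0^{c_\nu}\Phi(x)x^\eta dx. \tag{A.11}$$

The part of $\eta/x$ with $x>a_1$ contributes $O(1/n)$ to the seminorm. For the rest, use
$$w_i=E\big[d_i\eta\varepsilon_i^{-1}1\{\varepsilon_i\le a_1\}\mid\mathcal F_{1i}\big].$$
Let $\tau_i'$ be the minimum defining $\tau_{1i}$, restricted to other blocks. The fine bump of $i$ lies where its coarse bump is positive, so $\tau_{1i}\ge\min(\tau_i',\tau_{0i})$. By (A.11),
$$|w_i|\le C\Big(\frac1{a_1}+\frac1{\varepsilon_i+\tau_i'}+\frac1{\varepsilon_i+\tau_{0i}}\Big). \tag{A.12}$$

Given $U_i$, the variables $\varepsilon_i,\tau_i',\tau_{0i}$ are independent, with
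$$P(\tau_i'\le y\mid U_i)\le Cy/a_1,\qquad P(\tau_{0i}\le y\mid U_i)\le Cy/a_0.$$
In particular, $(E|w_i|^{3/2})^{2/3}\le Cn$. As before, the event that $w_i\ne0$ and $\varepsilon_i>3Aa_1$ is negligible. By Hölder's inequality, at a cost $O(1/n)$ we may set $w_i$ to zero unless all of the following hold:

- $n^{-9}\le\varepsilon_i\le3Aa_1$;
- its fine bump covers at most $1/a_1$ observations;
- condition 3 above holds.

These truncations preserve locality. We use the elementary fact that, if $P(\tau\le y)\le Cy/a$ with $1/n\le a\le1$, then for $x\ge n^{-9}$,
$$E(x+\tau)^{-1}\preceq1/a,\qquad E(x+\tau)^{-2}\le C/(ax). \tag{A.13}$$

Fix $t\in[a_1/a_0,1]$. Write $w=w'+w''$, where $w_i'=w_i1\{\tau_{0i}<ta_0\}$. Equations (A.12) and (A.13) give
$$E|w_i|\preceq1,\qquad Ew_i^2\preceq1/a_1,\qquad E(w_i')^2\preceq t/a_1+1/a_0\preceq t/a_1 .$$
Hence $\|w'\|_T^2\preceq tn^{2\beta}$.

When $w_i''\ne0$, the last term in (A.12) is at most $1/a_1$, and $c_0\ge ta_0/2$. Given $\mathcal F_{0i}$, the variable $\tau_i'$ is independent of $\varepsilon_i$. On the retained counting event it also satisfies $P(\tau_i'\le y\mid\mathcal F_{0i})\le Cy/a_1$. Apply (A.13), and then (A.11) with the nonincreasing functions
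$$a_1^{-1}\max(x,n^{-9})^{1-k}\,1\{x\le3Aa_1\},\qquad k=1,2.$$
This gives $E(|w_i''|^k\mid\mathcal F_{0i})\preceq(ta_0)^{-1}a_1^{1-k}$. Lemma 3 when $B\le K_N$, and (A.6) otherwise, yield $\|w''\|_T^2\preceq R^{-2}/t$.

Choose $t=\min(1,n^{-\beta}/R)$. This is admissible because $t\ge M^{1/2-\beta}\ge a_1/a_0$. The seminorm in (A.5) is then $\preceq(Rn^{-\beta})^{-1/2}$, and the two-point argument finishes the proof. ∎

**Proof of Theorem 3.3.** Block 1 follows Steps 3.1 and 3.2 with $\ell=\ell_0$ and no limit on message length. For $k\ge1$, put
$$n_k=2^{k-1}N,\qquad I_k=[u_0-\ell_0+4kh_N,\ u_0+\ell_0-4kh_N].$$
Blocks with $2^{k-1}<m\le2^k$ compute a common local fit $(v,G)$ on $I_k$, with sample size $n_k$ and $\omega=h_N$. They use the first-half observations posted by the first $2^{k-1}$ blocks. They then post their own observations satisfying
$$X_i^\top v\in I_k,\qquad |Y_i-G(X_i^\top v)|\le2\rho_{n_k}\log n_k .$$

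By induction and Theorem 2.1(b), w.o.p. every fit satisfies (2.2). Indeed, if the fit at stage $k$ does, that stage posts all its observations with $\varepsilon_i\le\rho_{n_k}\log n_k$ and $\operatorname{dist}(X_i^\top\gamma,I_{k+1})\le2h_N$. This supplies (2.3) at all later stages. Selection from the first halves never uses the second halves.

Every observation posted at stage $k$ has $\varepsilon_i\le3\rho_{n_k}\log n_k$. Their number is therefore $\preceq n_k\rho_{n_k}^\alpha\preceq K_n$, w.o.p. There are $O(\log N)$ stages, each observation costs $O((\log n)^2)$ bits, and each block needs one bit to end its message. Finally, the centre applies Theorem 2.1(b) with sample size $n$ and $\ell=\ell_0/2$. ∎
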